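\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\veps}{\varepsilon}
\newcommand{\MP}{Mar\v{c}enko-Pastur}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A note on a determinant proof of the\\ \MP\ type theorem for time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of Yao's theorem on the limiting
  spectral distribution (LSD) of the sample covariance matrix of a linear
  time series. An elementary inequality shows that the characteristic
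  polynomial, at a negative point, has the same exponential order as its
  mean. This mean is computed exactly. The equation for the LSD then appears
  as the condition that a sum of Poisson and Bernoulli variables has the
  right expectation. No result from random matrix theory is used.
\end{abstract}

\section{Introduction}

Let $X=(X_{it})$ be a real $p\times n$ random matrix whose columns
$\bX_1,\ldots,\bX_n$ are $n$ observations of dimension $p$. Their sample
covariance matrix is
\begin{equation}\label{Sn}
  S_n=\frac1n\sum_{t=1}^n \bX_t\bX_t^\top=\frac1n XX^\top ,
\end{equation}
and its empirical spectral distribution (ESD) $F_n$ gives mass $1/p$ to each
eigenvalue. \citet{MP} found the limit of $F_n$ for i.i.d.\ entries when
$p/n\to c>0$. \citet{Silverstein95} treated linear transforms of vectors with
i.i.d.\ coordinates. \citet{BaiZhou08} showed that this linear structure can
be replaced by a law of large numbers for quadratic forms.

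In the time series model of \citet{Yao12}, the observations are dependent and
the coordinates are independent:
\begin{equation}\label{model}
  X_{it}=\sum_{k=0}^\infty \phi_k\,\veps_{i,t-k},\qquad i\ge1,\quad t\in\Z .
\end{equation}
Here $(\phi_k)$ is a real filter, and the sequences $(\veps_{i,t})_{t\in\Z}$
are independent copies of a real white noise $(\veps_t)$, centred and of unit
variance. Yao showed that $F_n$ has a limiting spectral distribution (LSD),
given by an equation involving only $c$ and the spectral density. His proof
applies the theorem of \citet{BaiZhou08} to the rows of $X$.
\citet{PfaffelSchlemm11} obtained a closely related result, and
\citet{Yaskov14} and \citet{MerlevedePeligrad16} reached wider classes of
processes by comparison with Gaussian matrices.

These proofs all call on a general theorem of \MP\ type. The usual resolvent
proof of such a theorem has three parts. A martingale inequality compares the
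Stieltjes transform of $F_n$ with its mean. Leave-one-out expansions then give
an approximate equation, whose error terms have to be bounded. Finally the
limiting equation is shown to have only one solution in the upper half-plane.
The shortest argument of this kind that we know is that of \citet{Yaskov16}.
It treats the identity covariance, which here means a constant spectral
density, and it quotes the first part from earlier work.

In this note we replace these three parts by one inequality and one identity
for the positive random variable $\det(xI_p+S_n)$, $x>0$. Both hold for all
$p$ and $n$, and each takes a few lines to prove. Almost sure convergence then
comes from Markov's inequality. There is no approximate equation to control
and no Gaussian comparison, and the only equation to be solved is real and
monotone. The two statements, and the earlier ideas on which they draw, are
given in Section~\ref{sec:method}.

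\section{The \MP\ type theorem for linear processes}

The Stieltjes transform of a finite measure $F$ on $[0,\infty)$ is
\[
  s_F(z)=\int\frac{dF(u)}{u-z},\qquad z\in\CC\setminus[0,\infty).
\]
It is analytic and determines $F$. If $F\ne0$, it is positive on the negative
axis, and it maps the upper half-plane $\CC^+$ and the lower half-plane into
themselves.

Write $\br_i=(X_{i1},\ldots,X_{in})^\top$ for the rows of $X$. They are i.i.d.,
with covariance matrix $T_n=(\gamma_{t-t'})_{1\le t,t'\le n}$, where
$\gamma_k=\sum_j\phi_j\phi_{j+|k|}$. Put
\begin{equation}\label{delta}
  \delta_n=\sup_{0\le A\le I_n}\ \frac1n\,
  \E\bigl|\br_1^\top A\,\br_1-\tr(AT_n)\bigr| ,
\end{equation}
where $A$ runs over non-random symmetric matrices with eigenvalues in $[0,1]$.

\begin{theorem}[\citealp{Yao12}]\label{th:main}
  In the model \eqref{model}, suppose that
  \begin{enumerate}
  \item $p=p(n)$ and $c_n:=p/n\to c\in(0,\infty)$ as $n\to\infty$;
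  \item the $\veps_t$ are independent with
    $\kappa:=\sup_t\E\veps_t^4<\infty$ or, more generally, $(\veps_t)$ is any
    white noise for which $\delta_n\to0$;
  \item $\sum_{k\ge0}|\phi_k|<\infty$.
  \end{enumerate}
  Then, with probability one, $F_n$ converges weakly to a non-random
  probability distribution $F$. For every $z\in\CC^+$, the value $s=s_F(z)$
  solves
  \begin{equation}\label{sol}
    z=-\frac1s+\frac1{2\pi}\int_0^{2\pi}
    \frac{d\lambda}{cs+\{2\pi f(\lambda)\}^{-1}},
    \qquad
    f(\lambda)=\frac1{2\pi}\Bigl|\sum_{k=0}^\infty\phi_ke^{ik\lambda}\Bigr|^2 .
  \end{equation}
\end{theorem}

The spectral density $f$ may have zeros, at which the integrand is read as
$0$. All proofs are in Section~\ref{proofs}.

\subsection{Assumption on the noise}

Let $b=(\sum_k|\phi_k|)^2$. The first form of Condition~2 implies the second,
because for independent noise a standard variance computation gives
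\begin{equation}\label{quad}
  \delta_n\le b\,\sqrt{(\kappa+1)/n}\, .
\end{equation}

\citet{Yao12} asks for a weakly stationary white noise with a fourth moment
and does not mention independence. His proof, however, uses the hypothesis of
\citet[Theorem~1.1]{BaiZhou08} that $\var(\br_1^\top A_n\br_1)=o(n^2)$ for
every sequence $(A_n)$ bounded in norm. This implies $\delta_n\to0$. So
Condition~2 covers i.i.d.\ noise with a fourth moment, and every other noise
to which that proof applies. Further examples, including i.i.d.\ noise with
only two moments, can be found in \citet[Section~4]{Yaskov14}.

Some such condition is needed, since the statement is false for noise that is
merely uncorrelated. Take $\veps_t=\sqrt2\,\beta\eta_t$, where the $\eta_t$
are independent uniform signs and $\beta$ is an independent uniform variable
on $\{0,1\}$. This is a bounded stationary white noise. Let
$X_{it}=\veps_{i,t}$ and $c=1$. Asymptotically half of the rows of $X$ vanish,
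so any weak limit of $F_n$ has mass at least $1/2$ at the origin. But
\eqref{sol} is here the equation of the \MP\ law of index $1$, which has no
atom.

\subsection{The equation on the negative axis}

Let $H$ be the distribution of $2\pi f(\lambda)=\sum_k\gamma_ke^{ik\lambda}$
when $\lambda$ is uniform on $[0,2\pi)$. Since $\sum_k|\gamma_k|\le b$, the
interval $[0,b]$ contains both the support of $H$ and the eigenvalues
$\tau_1,\ldots,\tau_n$ of $T_n$. Szeg\H{o}'s theorem
\citep[Section~5.2]{GreSze58} says that for every continuous $\varphi$ on
$[0,b]$,
\begin{equation}\label{szego}
  \frac1n\sum_{j=1}^n\varphi(\tau_j)\longrightarrow\int\varphi\,dH .
\end{equation}
We recall its short proof at the end of the note.

Equation \eqref{sol} reads $z=g(s)$, where
\[
  g(s)=-\frac1s+\int\frac{y}{1+csy}\,dH(y)
\]
is analytic on $\CC\setminus(-\infty,0]$. For $x,s>0$, the equation $g(s)=-x$
is equivalent to
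\begin{equation}\label{real}
  xs+\int\frac{sy}{1+csy}\,dH(y)=1 .
\end{equation}
The left side is smooth, vanishes at $s=0$, and has derivative at least $x$ in
$s$. Hence \eqref{real} has exactly one positive root $s=\sigma(x)$, and
$\sigma$ is smooth by the implicit function theorem. The integral lies between
$0$ and $bs$, so
\begin{equation}\label{mass}
  \frac1{x+b}\le\sigma(x)\le\frac1x .
\end{equation}

\section{A determinant method for finding the LSD}\label{sec:method}

For $x>0$ define
\[
  D_n(x)=\det(xI_p+S_n),\qquad\text{so that}\qquad
  \frac1p\log D_n(x)=\int\log(u+x)\,dF_n(u).
\]
The next two propositions use only that the rows of $X$ are i.i.d.\ with
$\E\br_1\br_1^\top=T_n$. By Markov's inequality, $D_n(x)$ is unlikely to be
much larger than its mean. The first proposition makes the same argument work
from below.

\begin{proposition}\label{prop:ineq}
  For all $p,n\ge1$ and $x>0$,
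  \[
    \E\,D_n(x)\cdot\E\frac1{D_n(x)}\le\Bigl(1+\frac{\delta_n}{x}\Bigr)^p .
  \]
\end{proposition}

The second gives the mean, in a form with a free parameter $s$.

\begin{proposition}\label{prop:mean}
  Let $p,n\ge1$ and $x,s>0$. Let $K$ be a sum of $n$ independent Bernoulli
  variables with means $c_ns\tau_j/(1+c_ns\tau_j)$, and let $N$ be a Poisson
  variable with mean $pxs$, independent of $K$. Then
  \begin{equation}\label{mean}
    \E\,D_n(x)=\frac{p!\,e^{pxs}}{(ps)^p}\ \PP(N+K=p)\
    \prod_{j=1}^n(1+c_ns\tau_j) .
  \end{equation}
\end{proposition}

We shall choose $s$ so that $N+K$ has mean close to $p$, which makes the
probability in \eqref{mean} negligible on the exponential scale. Since
\[
  \frac{\E(N+K)}p=xs+\frac1n\sum_{j=1}^n\frac{s\tau_j}{1+c_ns\tau_j},
\]
this requirement is, in the limit, exactly Equation~\eqref{real}.

Several ideas here are borrowed. \citet{MSS15} study the conditional
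expectations of the characteristic polynomial of a sum of independent rank-one
matrices, revealing one vector at a time, in order to bound its largest root.
The proof of Proposition~\ref{prop:ineq} uses the same conditional
expectations. Row-by-row martingale arguments for log-determinants go back to
Girko; see \citet{NguyenVu14}. The mean of a Gram determinant is classical
\citep{vdVaart65}, and expansions of $D_n(x)$ in principal minors are used to
bound channel capacities \citep{ZhangCuiLi05}. Reading the coefficients of a
real-rooted polynomial as the law of a Bernoulli sum is the method of
\citet{Harper67}; \citet{JKM25} use it to relate coefficients to limiting
distributions of zeros. The limit of $p^{-1}\log D_n(x)$ is, up to
normalisation, the known Shannon transform of the LSD, which is normally
derived from the LSD \citep{TulinoVerdu04}. Recently \citet{Xie26} used
log-determinants for a converse to a \MP\ type theorem, while proving the
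direct statement by resolvents. We have not found
Proposition~\ref{prop:ineq}, or the resulting proof of convergence, in the
literature.

\section{Proofs}\label{proofs}

\subsection*{Proof of Theorem~\ref{th:main}}

\noindent\textbf{The mean of the determinant.}\quad
Fix $x>0$ and apply Proposition~\ref{prop:mean} with $s=\sigma(x)$. Put
$\mu=pxs$. The functions $sy/(1+c_nsy)$ and $\log(1+c_nsy)$ converge uniformly
on $[0,b]$ as $c_n\to c$, so \eqref{szego} gives the limits of their averages
over the $\tau_j$. In particular, by \eqref{real}, $\E K=p-\mu+o(p)$.

Since $\var K\le n/4$, Chebyshev's inequality shows that $|K-\E K|\le\sqrt n$
with probability at least $3/4$. Uniformly over the integers $k$ with
$|k-\E K|\le\sqrt n$, we have $m:=p-k=\mu+o(p)$. Hence $m/\mu\to1$, and
Stirling's formula gives
\[
  \log\PP(N=m)=m-\mu-m\log(m/\mu)+O(\log m)=o(p).
\]
By independence, $\frac34e^{-o(p)}\le\PP(N+K=p)\le1$. Also
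$p^{-1}\log(p!/p^p)\to-1$. Taking logarithms in \eqref{mean}, we get
\begin{equation}\label{L}
  \frac1p\log\E D_n(x)\longrightarrow
  L(x):=xs-1-\log s+\frac1c\int\log(1+csy)\,dH(y),\qquad s=\sigma(x).
\end{equation}
The partial derivative of this expression in $s$ is $x+g(s)$, which vanishes
at $s=\sigma(x)$. By the chain rule, $L'(x)=\sigma(x)$.

\bigskip\noindent\textbf{Almost sure convergence.}\quad
Write $D=D_n(x)$ and let $\eta>0$. Apply Markov's inequality to $D$ and to
$1/D$. By Proposition~\ref{prop:ineq},
\[
  \PP\bigl(|\log D-\log\E D|\ge p\eta\bigr)
  \le e^{-p\eta}\Bigl(1+\E D\cdot\E\frac1D\Bigr)
  \le 2e^{-p(\eta-\delta_n/x)} .
\]
This is summable in $n$, because $p/n\to c>0$ and, by Condition~2 and
\eqref{quad}, $\delta_n\to0$. By the Borel--Cantelli lemma and \eqref{L},
almost surely
\begin{equation}\label{as}
  \int\log(u+x)\,dF_n(u)\longrightarrow L(x)\qquad\text{for all rational }x>0 .
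\end{equation}

\bigskip\noindent\textbf{Identification of the limit.}\quad
Fix an outcome for which \eqref{as} holds. By Helly's theorem, every
subsequence of $(F_n)$ has a further subsequence converging vaguely to a
measure $F$ on $[0,\infty)$ of mass at most one. The function
$u\mapsto\log\{(u+x)/(u+1)\}$ is continuous and vanishes at infinity, so
\[
  \int\log\frac{u+x}{u+1}\,dF(u)=L(x)-L(1)
\]
for rational $x>0$, and by continuity for all $x>0$. Differentiating in $x$
gives
\[
  s_F(-x)=\sigma(x),\qquad x>0 .
\]
By \eqref{mass}, the mass of $F$ is $\lim_{x\to\infty}x\,s_F(-x)=1$. By
analytic continuation, $\sigma$ determines $s_F$ and hence $F$. So $F$ depends
neither on the subsequence nor on the outcome, and $F_n\to F$ weakly, almost
surely.

Finally, $s_F$ takes no value in $(-\infty,0]$, so $g\circ s_F$ is analytic on
the connected set $\CC\setminus[0,\infty)$. The identity $g(s_F(z))=z$ holds
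for $z<0$, and therefore on all of this set. On $\CC^+$ it is
Equation~\eqref{sol}.\qed

\subsection*{Proof of Proposition~\ref{prop:ineq}}

Write $D=D_n(x)$. We have $D\ge x^p$, and $\E D<\infty$ by
Proposition~\ref{prop:mean}. Let $\E_k$ denote integration over the rows
$\br_{k+1},\ldots,\br_p$, and set $M_k=\E_kD$. Thus $M_0=\E D$ and $M_p=D$.

Fix $k\in\{1,\ldots,p\}$ and put
\[
  W=xI_n+\frac1n\sum_{i\ne k}\br_i\br_i^\top,\qquad d=x^{p-n}\det W>0 .
\]
The matrices $XX^\top$ and $X^\top X=\sum_i\br_i\br_i^\top$ have the same
non-zero eigenvalues, so
\[
  D=x^{p-n}\det\Bigl(W+\frac1n\br_k\br_k^\top\Bigr)
   =d\,\Bigl(1+\frac1n\br_k^\top W^{-1}\br_k\Bigr).
\]
Neither $d$ nor $W$ involves $\br_k$. Applying $\E_k$ therefore gives
\[
  M_k=aQ,\qquad Q=1+\frac1n\br_k^\top A\,\br_k ,
\]
where $a=\E_kd$ and $A=\E_k(d\,W^{-1})/a$ depend only on
$\br_1,\ldots,\br_{k-1}$. As a weighted average of the matrices $W^{-1}$, the
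matrix $A$ satisfies $0\le A\le x^{-1}I_n$. In particular $Q\ge1$.

Integrating over $\br_k$ as well, we find $M_{k-1}=aq$ with
$q=1+n^{-1}\tr(AT_n)$. Hence, by \eqref{delta},
\[
  \E_{k-1}\frac{M_{k-1}}{M_k}=1+\E_{k-1}\frac{q-Q}{Q}
  \le1+\E_{k-1}|Q-q|\le1+\frac{\delta_n}x .
\]
Thus $\E M_k^{-1}\le(1+\delta_n/x)\,\E M_{k-1}^{-1}$. Iterating over
$k=1,\ldots,p$ proves the claim.\qed

\subsection*{Proof of Proposition~\ref{prop:mean}}

Let $X_{UV}$ be the submatrix of $X$ with rows in $U$ and columns in $V$; an
empty determinant equals $1$. Expansion in principal minors and the
Cauchy--Binet formula give
\[
  D_n(x)=\sum_{k=0}^{p}x^{p-k}n^{-k}\sum_{|U|=|V|=k}(\det X_{UV})^2 .
\]
Let $V=\{t_1,\ldots,t_k\}$. Expanding both determinants over permutations
$\pi,\rho$ of $\{1,\ldots,k\}$ and using the independence of the rows, we get
\[
  \E(\det X_{UV})^2
  =\sum_{\pi,\rho}\sgn(\pi)\sgn(\rho)\prod_{i=1}^kT_n(t_{\pi(i)},t_{\rho(i)})
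  =k!\,\det (T_n)_{VV} .
\]
The principal minors of order $k$ of $T_n$ add up to $e_k$, the $k$-th
elementary symmetric function of $\tau_1,\ldots,\tau_n$ (zero if $k>n$). There
are $\binom pk$ sets $U$, so
\begin{equation}\label{sum}
  \E D_n(x)=p!\sum_{k=0}^p\frac{x^{p-k}}{(p-k)!}\,\frac{e_k}{n^k}
  =\frac{p!}{(ps)^p}\sum_{k=0}^p\frac{(pxs)^{p-k}}{(p-k)!}\,(c_ns)^ke_k .
\end{equation}
By the definitions of $N$ and $K$,
\[
  \frac{(pxs)^{p-k}}{(p-k)!}=e^{pxs}\,\PP(N=p-k),\qquad
  (c_ns)^ke_k=\PP(K=k)\prod_{j=1}^n(1+c_ns\tau_j).
\]
Substituting these into \eqref{sum} gives \eqref{mean}.\qed

\subsection*{Proofs of Equations~\eqref{quad} and \eqref{szego}}

Both arguments are standard, and are included to keep the note self-contained.

For \eqref{quad}, let $0\le A\le I_n$ and suppose first that the filter is
finite. Then $\br_1=\Phi\xi$, where $\xi$ is a finite vector of distinct noise
variables and $\Phi\Phi^\top=T_n$. The symmetric matrix $B=\Phi^\top A\Phi$
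has rank at most $n$ and norm at most $b$, and
\[
  \br_1^\top A\,\br_1-\tr(AT_n)
  =\sum_jB_{jj}(\xi_j^2-1)+2\sum_{j<k}B_{jk}\xi_j\xi_k .
\]
By independence the terms on the right are orthogonal. The second moment is
therefore at most $(\kappa+1)\tr B^2\le(\kappa+1)nb^2$, and \eqref{quad}
follows from the Cauchy--Schwarz inequality. Truncating an infinite filter does
not increase $b$. The truncated rows converge in $L^2$, so their quadratic
forms converge in $L^1$, and the bound passes to the limit.

For \eqref{szego}, by the Weierstrass theorem it is enough to take
$\varphi(y)=y^m$ with $m\ge1$. We have
\[
  \frac1n\tr T_n^m=\sum_{k_1+\cdots+k_m=0}\theta_n(k_1,\ldots,k_m)\,
  \gamma_{k_1}\cdots\gamma_{k_m},
\]
where $\theta_n$ is the proportion of starting points in $\{1,\ldots,n\}$ from
which the walk with steps $k_1,\ldots,k_m$ stays in $\{1,\ldots,n\}$. For fixed
steps, $\theta_n\to1$. By dominated convergence the sum tends to the constant
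Fourier coefficient of $(2\pi f)^m$, which is $\int y^m\,dH(y)$.\qed

\end{document}
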